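# TOTALLY DISCONNECTED PARETO CRITICAL SETS UNDER THE PALAIS–SMALE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the global structure of Pareto critical sets for continuously differentiable multiobjective problems that are bounded from below and satisfy the Palais–Smale condition. In finite dimensions such a set always contains a continuum meeting the critical set of every objective. We prove that in a separable infinite-dimensional Hilbert space it can be totally disconnected. This happens for $C^\infty$ objectives obtained from strongly convex quadratics by arbitrarily $C^1$-small perturbations. The main tool is a tunneling theorem: for a unit vector $e$, the function $\|z+e\|^2$ can be deformed into $\|z-e\|^2$ through a smooth Palais–Smale family with no critical point on the hyperplane orthogonal to $e$. It follows that, for gradient mappings, the Palais–Smale condition alone supports neither the Leray–Schauder continuation principle, nor a topological degree, nor the global bifurcation alternative of Rabinowitz. Continuation does remain valid for families bounded from below whose members have finitely many critical points, all with finite-dimensional total critical groups.

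**Keywords:** multiobjective optimization, Palais–Smale condition, Pareto critical points, global continuation, topological degree, critical groups.

## 1 Introduction

This paper is devoted to the *multiobjective optimization* problem

$$\text{minimize } f(x)=(f_1(x),\dots,f_m(x)) \text{ over } x\in X, \tag{1.1}$$

where $X$ is a real Hilbert space, the objectives $f_i$ are $C^1$ and bounded from below, and $\mathbb R^m$ is ordered coordinatewise. Let $\Delta$ be the unit simplex of weights in $\mathbb R^m$. A point $x$ is *Pareto critical* if $\sum_i\lambda_i\nabla f_i(x)=0$ for some $\lambda\in\Delta$. The set $\operatorname{Crit}f$ of such points contains all Pareto and weak Pareto minimizers.

In the absence of compactness, Bao and Mordukhovich [3] obtained weak minimizers from a *subdifferential Palais–Smale condition* for set-valued mappings. For problem (1.1) their condition reads as follows:

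$$\Big[\lambda^k\in\Delta,\ \ \sum_i\lambda^k_i\nabla f_i(x_k)\to0\Big]\Longrightarrow\big[\{x_k\}\text{ has a convergent subsequence}\big]. \tag{PS}$$

Conditions of this type underlie many existence results in vector optimization [4, 13, 15], as well as critical point theory for vector functions [11, 18].

Such results produce individual points, whereas the solution of (1.1) is a whole set of trade-offs. Since the work of Smale [23], $\operatorname{Crit}f$ has been studied as a geometric object. It is computed by *continuation methods*, which follow it from one objective toward another; see [12, 17, 19], and [2] for problems governed by elliptic equations. In finite dimensions this picture has a topological justification. Under (PS), the Leray–Schauder principle [16] gives a compact connected subset of $\operatorname{Crit}f$ containing a critical point of every $f_i$. The same is true when the gradients are compact perturbations of a positive multiple of the identity.

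We ask whether (PS) alone is enough. There are good reasons to expect so. Under (PS) every weighted sum attains its minimum, the set $\operatorname{Crit}f$ is compact, and Morse theory is available with its homotopy invariants [10]. The classical infinite-dimensional counterexamples of Kakutani [14] and Bessaga [5] work by making a solution disappear, and (PS) forbids this for minimizers.

The answer is nevertheless negative, in the strongest topological sense. Our main result, Theorem 5.1, starts from *any* problem on $\mathbb R^n$ that is $C^1$, bounded from below, and satisfies (PS). Add $\|z\|^2$ to every objective, where $z$ ranges over a separable infinite-dimensional Hilbert space; this does not change the Pareto critical set. Then a suitable smooth perturbation, arbitrarily small in the $C^1$ norm and common to all objectives, preserves (PS) and makes the Pareto critical set *totally disconnected*.

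The proof rests on Theorem 3.3, which moves the minimizer of a coercive function across a hyperplane, within a Palais–Smale family, without ever creating a critical point on that hyperplane. The construction has three steps.

1. A degenerate critical point with infinitely many directions of descent emits a local minimizer and then returns to its original shape. This is a form of the infinite swindle of Eilenberg and Mazur [20], carried out with the bilateral shift.
2. Two such points are born and later cancel, leaving the minimizer behind. At this stage the function is controlled only near a compact set.
3. One more variable, carrying a cancelling pair of critical points as in Cerf theory [9], turns this local object into a global Palais–Smale family.

Section 2 gives the definitions and two sufficient conditions for continuation. Section 3 proves the tunneling theorem. In Section 4 we superpose countably many tunnels. Section 5 contains the consequences for multiobjective problems, degree theory, and bifurcation.

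Throughout the paper, $H$ is a separable infinite-dimensional real Hilbert space. For a Hilbert space $Y$, let $\mathcal S(Y)$ be the class of $C^\infty$ functions that are bounded on bounded sets together with each of their derivatives. Let $\mathcal S_b(Y)$ be the subclass for which these bounds hold on all of $Y$. For $a<b$ we fix a smooth nondecreasing function $\sigma_{a,b}\colon\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,a]$ and to $1$ on $[b,\infty)$.

A *cutoff* is a function in $\mathcal S_b(Y)$ with values in $[0,1]$. Given a compact set and a neighborhood of it, there is a cutoff equal to $1$ near the set and to $0$ outside the neighborhood. Indeed, one can take $1-\prod(1-\chi_j)$ with finitely many radial cutoffs $\chi_j$.

## 2 Palais–Smale families and continuation

In this section we describe two situations in which continuation holds. The arguments use standard tools, and they show which properties a counterexample must have.

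**Definition 2.1 (Palais–Smale families).** *Let $I\subset\mathbb R^n$ be closed, and let $\Phi\colon I\times X\to\mathbb R$ be such that $\Phi_t:=\Phi(t,\cdot)$ is $C^1$ and $\nabla_x\Phi$ is continuous. The* CRITICAL SET *of $\Phi$ is*

$$\Sigma(\Phi):=\{(t,x)\mid\nabla\Phi_t(x)=0\}.$$

*We call $\Phi$ a* PALAIS–SMALE FAMILY *if every sequence $(t_k,x_k)$ with $\{t_k\}$ bounded and $\nabla\Phi_{t_k}(x_k)\to0$ has a convergent subsequence.*

Over a compact set of parameters, such a family has a compact critical set, and its gradient is bounded away from zero outside any neighborhood of that set. If $\Phi_t$ is bounded from below, it attains its minimum by Ekeland's principle. Condition (PS) says that the weighted sums $\langle\lambda,f\rangle$, $\lambda\in\Delta$, form a Palais–Smale family.

Let $x$ be an isolated critical point of a $C^1$ function $\varphi$, and put $L:=\{\varphi\le\varphi(x)\}$. The *critical groups* of $x$ are $C_q(\varphi,x):=H_q(L,L\setminus\{x\};\mathbb Q)$. We say that $x$ is of *finite type* if $\bigoplus_qC_q(\varphi,x)$ is finite-dimensional, and in this case we put

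$$\operatorname{ind}(\varphi,x):=\sum_q(-1)^q\dim C_q(\varphi,x).$$

We use three classical facts. In the last two, $\varphi\in C^1(X)$ is bounded from below, and every sequence along which $\nabla\varphi\to0$ has a convergent subsequence.

**(F1)** If no connected subset of a compact metric space meets both of two disjoint closed sets, then the space splits into two disjoint compact sets, each containing one of them [24].

**(F2)** The function $\varphi$ is coercive [8]. If $\frac12\nabla\varphi$ is a compact perturbation of the identity, then its Leray–Schauder degree on large balls equals $1$ [1].

**(F3)** If $\varphi$ has finitely many critical points, all of finite type, then their indices sum to $1$. This is the Morse relation on the contractible space $X$; see [10, Chapter I].

**Theorem 2.2 (sufficient conditions for continuation).** *Let $\Phi$ be a Palais–Smale family on $[0,1]\times X$ with each $\Phi_t$ bounded from below. Suppose that every point of $X$ has a neighborhood on which $\Phi_t$ and $\nabla\Phi_t$ depend continuously on $t$ in the uniform norm. Then a connected component of $\Sigma(\Phi)$ meets both $\{t=0\}$ and $\{t=1\}$ in each of the following cases:*

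**(i)** *The mapping $(t,x)\mapsto\nabla\Phi_t(x)-2x$ is compact on bounded sets. This is automatic if $\dim X<\infty$.*

**(ii)** *Each $\Phi_t$ has finitely many critical points, all of finite type.*

**Proof.** Case (i) follows from (F2), the compactness of $\Sigma(\Phi)$, and the Leray–Schauder continuation theorem [16].

In case (ii), suppose that there is no such component. By (F1), $\Sigma(\Phi)$ splits into disjoint compact sets $\Sigma^0$ and $\Sigma^1$, where $\Sigma^0$ misses $\{t=1\}$ and $\Sigma^1$ misses $\{t=0\}$. Put

$$N(t):=\sum_{(t,x)\in\Sigma^0}\operatorname{ind}(\Phi_t,x).$$

Then $N(1)=0$, and $N(0)=1$ by (F3). We get a contradiction by showing that $N$ is locally constant.

Fix $t_0$, and let $x_1,\dots,x_p$ be the critical points of $\Phi_{t_0}$. Take disjoint closed balls $B_j$ of radius $3\rho$ centered at $x_j$. Choose $\rho$ so small that the uniform dependence on $t$ holds on each $B_j$ and that $6\rho<\operatorname{dist}(\Sigma^0,\Sigma^1)$. There is $\gamma>0$ such that, for $t$ near $t_0$, one has $\|\nabla\Phi_t\|\ge\gamma$ outside the concentric balls of radius $\rho$. For $t$ near $t_0$, the points of $\Sigma(\Phi)$ in $\{t\}\times B_j$ belong to the same set $\Sigma^i$ as $(t_0,x_j)$.

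Let $\kappa$ be a cutoff equal to $1$ within distance $2\rho$ of $x_j$ and to $0$ outside $B_j$, and define

$$\varphi:=\Phi_{t_0}+\kappa(\Phi_t-\Phi_{t_0}).$$

For $t$ close to $t_0$ we have $\|\nabla\varphi(x)\|\ge\gamma/2$ whenever $\rho\le\|x-x_j\|\le3\rho$. Hence (F3) applies to $\varphi$. Its critical points are those of $\Phi_t$ in $B_j$ and the points $x_l$ with $l\ne j$, and their critical groups are unchanged.

Comparing (F3) for $\varphi$ and for $\Phi_{t_0}$, we see that the indices of the critical points of $\Phi_t$ in $B_j$ sum to $\operatorname{ind}(\Phi_{t_0},x_j)$. Since this holds for each $j$, we get $N(t)=N(t_0)$. △

**Corollary 2.3 (continua of Pareto critical points).** *Let $f\in C^1(X;\mathbb R^m)$ be bounded from below and satisfy* (PS). *Suppose that either each mapping $x\mapsto\nabla f_i(x)-2x$ is compact on bounded sets, or each weighted sum has finitely many critical points, all of finite type. Then $\operatorname{Crit}f$ has a compact connected subset containing a critical point of every $f_i$.*

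**Proof.** Apply Theorem 2.2 to $\Phi_t=\langle\lambda(t),f\rangle$, where $\lambda(\cdot)$ is a path through all vertices of $\Delta$. The resulting component meets every slice $\{t\}\times X$. Its projection to $X$ is the required set. △

The set in Corollary 2.3 has more than one point unless the objectives have a common critical point.

## 3 Tunneling of minimizers

Let $E:=\ell^2(\mathbb Z)$, with its standard basis $\{e_j\}$. We begin with the only step of the construction that is impossible in finite dimensions.

**Lemma 3.1 (a loop of functions that emits a minimizer).** *There are $P\in\mathcal S(\mathbb R\times E)$, a continuous curve $c\colon\mathbb R\to E$, and a point $c_*\ne0$ with the following properties:*

**(a)** *$P_t=P_0$ for $t\le0$ and for $t\ge2$. Moreover, $c(t)=0$ for $t\le0$ and $c(t)=c_*$ for $t\ge2$.*

**(b)** *If $\operatorname{dist}(x_k,\{0,c(t_k)\})\le1/5$ and $\nabla P_{t_k}(x_k)\to0$, then $\operatorname{dist}(x_k,\{0,c(t_k)\})\to0$.*

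**(c)** *The point $c_*$ is critical for $P_0$, and $\nabla^2P_0(c_*)\ge\alpha I$ for some $\alpha>0$.*

**Proof.** Fix a smooth function $\beta$ with $\beta=0$ on $(-\infty,3/4]$, $\beta'>0$ on $(3/4,\infty)$, and $\beta(1)=1$. Put

$$\rho(r):=e^{-1/r^2},\qquad a(r):=2-r^2,\qquad A(r):=\frac{(\rho a)'(r)}{\rho'(r)}=2-r^2-r^4.$$

The function $A$ is a decreasing homeomorphism of $[0,1]$ onto $[0,2]$, and $r_*:=A^{-1}(1)$ lies in $(3/4,4/5)$.

Given $\mu\in[0,1]$, let $\mu_j=0$ for $j<0$, $\mu_0=\mu$, and $\mu_j=1$ for $j>0$. Define $p_\mu(0):=0$ and

$$p_\mu(r\omega):=\rho(r)\Big[1-a(r)\sum_{j\in\mathbb Z}\mu_j\beta(\omega_j)\Big]\quad\text{for } r>0,\ \|\omega\|=1. \tag{3.1}$$

Two coordinates of a unit vector cannot both exceed $1/\sqrt2$, and $1/\sqrt2<3/4$. Thus every nonzero point has a neighborhood on which at most one term of the sum is nonzero. The derivatives of order $N$ of $x\mapsto\beta(x_j/\|x\|)$ are bounded by $C_N\|x\|^{-N}$, uniformly in $j$, while $\rho$ vanishes to infinite order at $0$. Hence $p_\mu\in\mathcal S(E)$. Note that $p_\mu$ is affine in $\mu$.

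Let $0<r\le1$, and let $j$ be the index with $\omega_j>3/4$, or any index if there is none. The radial derivative of $p_\mu$ at $r\omega$ and the norm of its tangential gradient are, respectively,

$$\rho'(r)\big[1-\mu_jA(r)\beta(\omega_j)\big]\quad\text{and}\quad\frac{\rho(r)a(r)}{r}\,\mu_j\,\beta'(\omega_j)\sqrt{1-\omega_j^2}. \tag{3.2}$$

Let $V$ be the bilateral shift, $Ve_j=e_{j+1}$. Under the Fourier transform, $V$ becomes multiplication by $e^{\mathrm i\vartheta}$ on $(-\pi,\pi)$. Multiplication by $\mathrm i\vartheta$ preserves the transforms of real sequences. Therefore $V=e^B$ for a bounded skew-adjoint operator $B$ on $E$. Put

$$\mu(t):=\sigma_{0,1}(t),\qquad U(t):=e^{\sigma_{1,2}(t)B},\qquad P(t,x):=p_{\mu(t)}\big(U(t)^{-1}x\big).$$

Let $R(\mu):=0$ for $\mu\le1/2$ and $R(\mu):=A^{-1}(1/\mu)$ for $1/2\le\mu\le1$. Define

$$c(t):=R(\mu(t))\,U(t)e_0,\qquad c_*:=r_*e_1.$$

The operators $U(t)$ are orthogonal, $P\in\mathcal S(\mathbb R\times E)$, and $c$ is continuous. Since $p_1\circ V^{-1}=p_0$, property (a) holds.

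To prove (b), suppose that along a subsequence the distances in question are at least $\eta>0$. Write $U(t_k)^{-1}x_k=r_k\omega^k$ with $\|\omega^k\|=1$. Then $\eta\le r_k\le r_*+1/5<1$. Let $j_k$ be the index used in (3.2), let $m_k$ be the corresponding weight, and let $\tau_k$ be the corresponding coordinate of $\omega^k$.

The radial derivative tends to zero, so $m_kA(r_k)\beta(\tau_k)\to1$. As $A\le2$, both $m_k$ and $\beta(\tau_k)$ have lower limit at least $1/2$. In particular, $\beta'(\tau_k)$ is bounded away from zero for large $k$. The tangential gradient also tends to zero, and so $\tau_k\to1$. Consequently,

$$\|x_k-r_kU(t_k)e_{j_k}\|\to0\quad\text{and}\quad m_kA(r_k)\to1.$$

Suppose that $j_k>0$ along a subsequence. Then $m_k=1$ and $r_k\to r_*$. The points $r_*U(t_k)e_{j_k}$ are orthogonal to $c(t_k)$, so their distance from $\{0,c(t_k)\}$ is $r_*>1/5$. This contradicts the assumption in (b).

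Since $m_k>0$ for large $k$, we conclude that $j_k=0$ and $m_k=\mu(t_k)$ for large $k$. From $A(r_k)\le A(\eta)<2$ we get $\mu(t_k)>1/2$ for large $k$, and then $r_k-R(\mu(t_k))\to0$. Thus $\|x_k-c(t_k)\|\to0$, which is again a contradiction.

Finally, near $c_*$ we have

$$P_0(r\omega)=\rho(r)(1-a(r))+\rho(r)a(r)\big(1-\beta(\omega_1)\big).$$

Write $h=h_1e_1+h^\perp$ with $h^\perp$ orthogonal to $e_1$. Expanding at $c_*$ gives

$$P_0(c_*+h)-P_0(c_*)=-\tfrac12\rho'(r_*)A'(r_*)h_1^2+\frac{\rho(r_*)a(r_*)\beta'(1)}{2r_*^2}\|h^\perp\|^2+o(\|h\|^2).$$

Both coefficients are positive, which proves (c). △

The degenerate critical point at the origin is present for all $t$. In the next lemma we confine it to a bounded interval of time. Control of the function is retained only where a cutoff $\chi$ is positive. Put $W:=\mathbb R\times E$.

**Lemma 3.2 (a branch of minimizers with one end).** *There are a function $b$ and a cutoff $\chi$ on $\mathbb R\times W$, and a closed set $K\subset\mathbb R\times W$ with at most three points in each slice $\{t\}\times W$, such that:*

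**(a)** *$b-\|w\|^2\in\mathcal S_b(\mathbb R\times W)$, and $\chi=1$ on a neighborhood of $K$.*

**(b)** *$b_t=\|w\|^2$ for $t\le0$ and for $t\ge1$. Moreover, $\chi_t\equiv0$ for $t\le0$ and $\chi_t\equiv1$ for $t\ge1$.*

**(c)** *Every sequence $(t_k,w_k)$ with $\{t_k\}$ bounded, $\chi(t_k,w_k)>0$, and $\nabla b_{t_k}(w_k)\to0$ has a subsequence converging to a point of $K$.*

**Proof.** Write $w=(u,x)$ and put $q(t,u):=u^3/3+(t^2-100)u$. The derivative $\partial_uq$ vanishes exactly on the circle $t^2+u^2=100$. Define

$$b^1(t,u,x):=q(t,u)+\sigma_{-1,1}(u)P_t(x)+\big(1-\sigma_{-1,1}(u)\big)P_0(x).$$

Choose a smooth function $v$ on $\mathbb R$ that equals $\sqrt{100-t^2}$ on $[0,5]$ and is constant on $[6,\infty)$. Put $w(t):=(v(t),c(t))$ and $w_*:=w(6)$, and let

$$K:=\{(t,u,0)\mid t^2+u^2=100\}\cup\{(t,w(t))\mid t\ge0\}.$$

Thus $K$ is a circle with a curve attached to it. Let $\kappa_0$ be a cutoff on $E$ equal to $1$ near $c_*$ and to $0$ near the origin. Define

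$$\kappa(t,x):=1-\big(1-\sigma_{3,4}(t)\kappa_0(x)\big)\big(1-\sigma_{11,12}(t)\big),$$

$$b^2:=(1-\kappa)\,b^1+\kappa\,\big[(u-v(t))^2+\|x-c_*\|^2\big].$$

Then $b^2\in\mathcal S(\mathbb R\times W)$, and $b^2_t=\|w-w_*\|^2$ for $t\ge12$.

We claim that every point $p=(t_0,u_0,x_0)$ of $K$ has a bounded open neighborhood $N_p$ with the following property: each sequence in $N_p$ along which $\nabla_wb^2\to0$ has a subsequence converging to a point of $K$. There are four cases.

- *Let $t_0<3$ and $u_0>1$.* Near $p$ we have $\kappa=0$ and $b^2=q(t,u)+P_t(x)$. Shrink $N_p$ so that $u>1$, $t<3$, and $\operatorname{dist}(x,\{0,c(t)\})\le1/5$ on it. Along a subsequence, $(t_k,u_k)$ converges to a point $(t,u)$ of the circle with $u\ge1$ and $t\le3$. By Lemma 3.1(b), a further subsequence of $\{x_k\}$ converges to $0$ or to $c(t)$. The limit belongs to $K$, since $c(t)=0$ for $t\le0$ and $u=v(t)$ for $0\le t\le3$.

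- *Let $p$ be any other point of the circle.* Then $u_0<-1$, or $|t_0|>9$, or $t_0\ge3$. In each event $b^2=q(t,u)+P_0(x)$ near $p$. The claim follows from Lemma 3.1(b), applied with the parameter equal to $0$.

- *Let $p=(t_0,w(t_0))$ with $3\le t_0\le4$.* Near $p$, the function $b^2_t$ is a convex combination of $q(t,u)+P_0(x)$ and $\|w-w(t)\|^2$, with coefficients depending only on $t$. Both functions have the critical point $w(t)$. By Lemma 3.1(c) and the inequality $\partial_u^2q=2u>0$, both are strongly convex near $w(t_0)$, uniformly in $t$. Hence $\|\nabla b^2_t(w)\|\ge\alpha'\|w-w(t)\|$ near $p$ for some $\alpha'>0$.

- *Let $p=(t_0,w(t_0))$ with $t_0>4$.* Then $b^2=\|w-w(t)\|^2$ near $p$.

This proves the claim. Cover the compact set $K_0:=K\cap\{t\le13\}$ by finitely many of the sets $N_p$, and let $N$ be their union. Take a cutoff $\chi_0$ equal to $1$ near $K_0$ and to $0$ outside $N$, and put

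$$\chi:=1-(1-\chi_0)\big(1-\sigma_{12,13}(t)\big).$$

Then $\chi=1$ near $K$, and $\chi$ vanishes outside $N\cup\{t>12\}$. Take also a cutoff $\zeta$ with bounded support that equals $1$ on $N$, and put

$$b:=\|w-w_*\|^2+\zeta\,\big(b^2-\|w-w_*\|^2\big).$$

Since $b=b^2$ on $N\cup\{t>12\}$, property (c) holds. Translating $w_*$ to the origin and making an increasing affine change of $t$ gives (a) and (b). △

Outside $\{\chi>0\}$, the function $b$ has uncontrolled critical points. We now remove them by means of an additional variable.

**Theorem 3.3 (tunneling through a hyperplane).** *Let $e\in H$ be a unit vector. There is a Palais–Smale family $F\in\mathcal S(\mathbb R\times H)$ with the following properties:*

**(a)** *$F_t(z)=\|z+e\|^2$ for $t\le0$, and $F_t(z)=\|z-e\|^2$ for $t\ge1$.*

**(b)** *Each $F_t$ has at most seven critical points, and none of them lies on the hyperplane $\langle z,e\rangle=0$.*

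**(c)** *The gradient of $F_t-\|z\|^2$ is bounded, uniformly in $t$. In particular, each $F_t$ is coercive and bounded from below.*

**Proof.** Identify $H$ with $\mathbb R\times W$ so that $z=(y,w)$ and $e=(1,0)$. Take $b$, $\chi$, and $K$ from Lemma 3.2. The set $\{0<\chi<1\}$ lies in $\{0\le t\le1\}$ and misses a neighborhood of $K$. By Lemma 3.2(c), there is $\gamma>0$ such that

$$\|\nabla_wb\|\ge\gamma\quad\text{whenever } 0<\chi<1. \tag{3.3}$$

We make the following choices, in this order.

- Let $\psi$ be smooth with support in $(-2,2)$, and such that $1+\psi'(y)$ has the sign of $y^2-1$.
- Let $\varepsilon>0$ satisfy $\varepsilon\sup|\psi|\,\sup\|\nabla_w\chi\|\le\gamma/2$.
- Let $\eta$ be a cutoff on $\mathbb R$ equal to $1$ on $[-3,3]$ and supported in $(-4,4)$. Put $M:=\sup|\eta'|\,\sup\big|b-\|w\|^2\big|$.
- Let $\varphi_0$ be smooth and such that $\varphi_0'(y)$ has the sign of $y+5$, equals $\varepsilon$ on $[-2,2]$, is at least $M+1$ for $3\le|y|\le4$, and equals $2y$ for large $|y|$.

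Define

$$G(t,y,w):=\|w\|^2+\eta(y)\big(b(t,w)-\|w\|^2\big)+\varphi_0(y)+\varepsilon\chi(t,w)\psi(y). \tag{3.4}$$

Consider a sequence $(t_k,y_k,w_k)$ with $\{t_k\}$ bounded, along which the gradient of $G$ in $(y,w)$ tends to zero. After passing to a subsequence, we have one of two cases.

Suppose first that $|y_k|\ge2$ for all $k$. In this region,

$$\partial_yG=\varphi_0'(y)+\eta'(y)\big(b-\|w\|^2\big).$$

This is at least $1$ when $3\le|y|\le4$, and it equals $\varphi_0'(y)$ in the rest of the region. Hence $y_k\to-5$. Near $y=-5$ we have $\nabla_wG=2w$, and so $w_k\to0$.

Suppose next that $|y_k|\le2$ for all $k$. In this region,

$$\partial_yG=\varepsilon\big(1+\chi\psi'(y)\big),\qquad\nabla_wG=\nabla_wb+\varepsilon\psi(y)\nabla_w\chi.$$

If $\chi=0$, then $\partial_yG=\varepsilon$. If $0<\chi<1$, then $\|\nabla_wG\|\ge\gamma/2$ by (3.3). Thus $\chi(t_k,w_k)=1$ for large $k$, and $\nabla_w\chi$ vanishes at these maximum points of $\chi$. It follows that $\nabla b_{t_k}(w_k)\to0$ and $1+\psi'(y_k)\to0$. By Lemma 3.2(c), along a subsequence $(t_k,w_k)$ converges to a point of $K$, and $y_k$ converges to $1$ or $-1$.

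Therefore $G$ is a Palais–Smale family, and

$$\Sigma(G)\subset\{(t,-5,0)\mid t\in\mathbb R\}\cup\{(t,\pm1,w)\mid(t,w)\in K\}. \tag{3.5}$$

In particular, $G$ satisfies (b). It satisfies (c) by (3.4).

It remains to adjust the ends. We have $G_t=\|w\|^2+\varphi_0(y)$ for $t\le0$. For $t\ge1$ we have $G_t=\|w\|^2+\varphi_1(y)$, where $\varphi_1:=\varphi_0+\varepsilon\psi$. The derivative $\varphi_1'$ has the sign of $(y+5)(y^2-1)$. Let $\varphi_2$ be a primitive of $2(y+5)(y^2-1)/(y^2+1)$.

Keeping the term $\|w\|^2$ fixed, precede and follow $G$ by the linear interpolations

$$(y+1)^2\ \to\ (y+5)^2\ \to\ \varphi_0\qquad\text{and}\qquad\varphi_1\ \to\ \varphi_2\ \to\ (y-1)^2,$$

parametrized by smooth step functions of $t$.

- Along the first two interpolations there is a unique critical point, and it lies in $[-5,-1]$.
- Along the third, the critical points are $-5$, $-1$, and $1$.
- Along the fourth, the derivative is a rational function with cubic numerator, and it is negative at $y=0$.

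All these derivatives differ from $2y$ by uniformly bounded functions. Hence (b), (c), and the Palais–Smale property persist. An affine change of $t$ gives (a). △

For the next section we need a version of this family that is standard outside a bounded set.

**Corollary 3.4 (localized tunnel).** *There is a Palais–Smale family $T$ on $\mathbb R\times H$ such that:*

**(a)** *$T-\|z\|^2$ belongs to $\mathcal S_b(\mathbb R\times H)$ and vanishes if $|t|\ge1$ or $\|z\|\ge1$.*

**(b)** *Each $T_t$ has at most seven critical points.*

**(c)** *$\Sigma(T)$ is the union of two disjoint closed sets $\Sigma^-\subset\{t<1\}$ and $\Sigma^+\subset\{t>-1\}$.*

**Proof.** Redefine the family $F$ of Theorem 3.3 outside $[0,1]$. Interpolate from $\|z\|^2$ to $\|z+e\|^2$ on $[-1,0]$ and from $\|z-e\|^2$ to $\|z\|^2$ on $[1,2]$, using smooth step functions. Put $F_t=\|z\|^2$ for $t\notin[-1,2]$.

Let $\Sigma^-$ consist of the critical points with $t\le0$ and those with $0\le t\le1$ and $\langle z,e\rangle<0$. Let $\Sigma^+$ consist of the critical points with $t\ge1$ and those with $0\le t\le1$ and $\langle z,e\rangle>0$. By Theorem 3.3(a,b), these sets are closed and disjoint, and they cover the critical set. Also, $\Sigma^-\subset\{t<1\}$ and $\Sigma^+\subset\{t>0\}$.

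The function $D:=F-\|z\|^2$ satisfies $\|\nabla_zD\|\le C$ and $|D|\le C(1+\|z\|)$. Replace it by $\big(1-\sigma_{1,2}(\|z\|^2/R^2)\big)D$. The $z$-gradient of the new function is bounded by a constant independent of $R\ge1$. For large $R$, the gradients of both the old and the new family are therefore bounded away from zero on $\{\|z\|\ge R\}$. The critical set and the Palais–Smale property are unchanged.

Finally, map $[-1,2]$ affinely onto $[-1,1]$, and apply the scaling $\varphi\mapsto r^2\varphi(\cdot/r)$ in $z$ with small $r>0$. △

**Remark 3.5 (comparison with known results).** The family in Theorem 3.3 satisfies every assumption of Theorem 2.2(ii) except that of finite type. Some of its critical points thus have infinite-dimensional total critical groups, and this assumption cannot be dropped. Degree theories for Fredholm mappings [22] and for mappings of class $(S_+)$ [7] yield continuation under structural assumptions on the gradient. Theorem 3.3 shows that the Palais–Smale condition cannot replace such assumptions.

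Böhme [6] showed that variational bifurcation from an eigenvalue of even multiplicity need not produce a continuum. That phenomenon is finite-dimensional, and the degree predicts no continuum there. In Theorem 3.3 the branch that ends starts from a nondegenerate global minimizer.

## 4 Families with totally disconnected critical sets

A single tunnel separates two ranges of the parameter. If tunnels in independent variables are added, a connected set of critical points has to respect all of them. We use this observation for countably many tunnels, with an extra term that keeps the Palais–Smale property.

**Theorem 4.1 (absence of nontrivial continua).** *For every $n\ge1$ and $\varepsilon>0$ there is $g\in\mathcal S_b(\mathbb R^n\times H)$ with the following properties:*

**(a)** *$g(x,z)=0$ for $\|z\|\ge\varepsilon$, and $|g|+\|\nabla g\|\le\varepsilon$ everywhere, where $\nabla g$ is the full gradient.*

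**(b)** *$\|z\|^2+g(x,z)$ is a Palais–Smale family with parameter $x\in\mathbb R^n$, and its critical set is totally disconnected.*

**Proof.** Write $H=\bigoplus_{j\ge1}H_j$, where each $H_j$ is a copy of $H$. Let $z=(z_j)$, and let $Q_k$ be the orthogonal projection onto $\bigoplus_{j\ge k}H_j$. Put

$$r_j:=2^{-j},\qquad s_k:=2\cdot4^{-k},\qquad\text{so that}\quad\sum_{j\ge k}r_j^2=\tfrac23s_k. \tag{4.1}$$

Let $\{\ell_j\}$ enumerate the affine functions $x\mapsto(2x_i-a-a')/(a'-a)$ on $\mathbb R^n$, where $1\le i\le n$ and $a<a'$ are rational. With $T$ from Corollary 3.4, put

$$T^j(x,z_j):=r_j^2\,T\big(\ell_j(x),z_j/r_j\big).$$

Thus $T^j=\|z_j\|^2$ when $\|z_j\|\ge r_j$.

Fix a smooth function $\theta$ with $\theta=0$ on $(-\infty,1]$, $\theta'>0$ on $(1,\infty)$, and $\theta(s)=s$ for $s\ge2$. Put $\kappa(z):=1-\sigma_{2,3}(\|z\|^2)$, and define

$$\Phi(x,z):=\theta(\|z\|^2)+\kappa(z)\sum_{j\ge1}\varepsilon_j\Big[T^j(x,z_j)+\theta\big(\|Q_jz\|^2/s_j\big)\Big]. \tag{4.2}$$

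Each bracket, multiplied by $\kappa$, belongs to $\mathcal S_b(\mathbb R^n\times H)$. Choose $\varepsilon_j>0$ so small that the $j$th term and its derivatives of order at most $j$ are bounded by $2^{-j}$. Then $\Phi-\|z\|^2$ belongs to $\mathcal S_b$ and vanishes for $\|z\|^2\ge3$. Moreover, $\|\nabla_z\Phi\|\ge2\|z\|-1>1$ for $\|z\|^2\ge2$.

For $\|z\|^2<2$ we have

$$\nabla_{z_j}\Phi=\varepsilon_j\nabla_{z_j}T^j+2\alpha_j(z)z_j, \tag{4.3}$$

where

$$\alpha_j(z):=\theta'(\|z\|^2)+\sum_{k\le j}\frac{\varepsilon_k}{s_k}\,\theta'\big(\|Q_kz\|^2/s_k\big)\ge0.$$

Let $(x^\nu,z^\nu)$ be a sequence with $\{x^\nu\}$ bounded and $\nabla_z\Phi(x^\nu,z^\nu)\to0$. Then $\|z^\nu\|^2<2$ for large $\nu$. We make three observations.

- *For each $j$, we have $\|z^\nu_j\|<r_j$ for large $\nu$.* Indeed, if $\|z_j\|\ge r_j$, then (4.3) equals $2(\varepsilon_j+\alpha_j)z_j$, whose norm is at least $2\varepsilon_jr_j$.

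- *For each $k$, we have $\|Q_kz^\nu\|^2<2s_k$ for large $\nu$.* Indeed, suppose that $\|Q_kz\|^2\ge2s_k$. Then $\alpha_j\ge\varepsilon_k/s_k$ for all $j\ge k$. Let $J$ be the set of $j\ge k$ with $\|z_j\|\ge r_j$. By (4.1), $\sum_{j\in J}\|z_j\|^2\ge s_k$. The components (4.3) with $j\in J$ then give $\|\nabla_z\Phi\|^2\ge4\varepsilon_k^2/s_k$.

- *For each $j$, we have $\alpha_j(z^\nu)=0$ for large $\nu$.* Indeed, the first two observations give $\limsup_\nu\|Q_kz^\nu\|^2\le\frac23s_k+2s_l$ for all $l>k$. Letting $l\to\infty$, we get $\|Q_kz^\nu\|^2<s_k$ for large $\nu$. Since $s_1<1$, every term of $\alpha_j(z^\nu)$ vanishes for large $\nu$.

It follows from (4.3) that $\nabla_{z_j}T^j(x^\nu,z^\nu_j)\to0$ for each $j$. The Palais–Smale property of $T$ and a diagonal argument give a subsequence along which $x^\nu$ and every $z^\nu_j$ converge. By the second observation, $z^\nu$ converges in $H$. Thus $\Phi$ is a Palais–Smale family.

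The same argument, applied to constant sequences, shows that the continuous mappings

$$\pi_j(x,z):=\big(\ell_j(x),z_j/r_j\big)$$

send $\Sigma(\Phi)$ into $\Sigma(T)$.

Let $C\subset\Sigma(\Phi)$ be connected. Each $\pi_j(C)$ lies in $\Sigma^-$ or in $\Sigma^+$. Hence, for each $j$, either $\ell_j<1$ on $C$ or $\ell_j>-1$ on $C$. If two points of $C$ had different components $x$ and $x'$, some $\ell_j$ would be less than $-1$ at one of them and greater than $1$ at the other. So $x$ is constant on $C$. By Corollary 3.4(b), each $z_j$ then takes finitely many values on $C$, and so it is constant too. Thus $C$ has at most one point.

Finally, put $G:=\Phi-\|z\|^2$ and $g(x,z):=r^2G(x,z/r)$. Then $\|z\|^2+g=r^2\Phi(x,z/r)$, so (b) holds for every $r>0$. Property (a) holds for small $r$. △

Each member of this family attains its minimum. Its critical set therefore projects onto all of $\mathbb R^n$, although it contains no nontrivial connected subset.

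## 5 Applications to multiobjective optimization and bifurcation

We are now ready to prove the main result of the paper. Put $\xi:=(1,\dots,1)\in\mathbb R^m$.

**Theorem 5.1 (totally disconnected Pareto critical sets).** *Let $f\in C^1(\mathbb R^n;\mathbb R^m)$ be bounded from below and satisfy* (PS), *and let $\varepsilon>0$. There is $g\in\mathcal S_b(\mathbb R^n\times H)$, vanishing for $\|z\|\ge\varepsilon$ and satisfying $|g|+\|\nabla g\|\le\varepsilon$, such that*

$$\widetilde f(x,z):=f(x)+\big(\|z\|^2+g(x,z)\big)\xi$$

*has the following properties:*

**(a)** *$\widetilde f$ is bounded from below and satisfies* (PS). *Each of its weighted sums attains its minimum.*

**(b)** *$\operatorname{Crit}\widetilde f$ is nonempty, compact, and totally disconnected. In particular, the sets of Pareto minimizers and of weak Pareto minimizers are totally disconnected.*

**Proof.** By (PS), there are $\gamma,R>0$ such that $\|\sum_i\lambda_i\nabla f_i(x)\|\ge\gamma$ for all $\lambda\in\Delta$ and $\|x\|\ge R$. We may assume that $\varepsilon<\gamma$. Take $g$ from Theorem 4.1, and put $\Phi:=\|z\|^2+g$. For $\lambda\in\Delta$ we have

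$$\nabla\langle\lambda,\widetilde f\rangle(x,z)=\Big(\sum_i\lambda_i\nabla f_i(x)+\nabla_xg(x,z),\ \nabla_z\Phi(x,z)\Big). \tag{5.1}$$

Suppose that (5.1) tends to zero along a sequence $(\lambda^k,x_k,z_k)$. The first component shows that $\|x_k\|<R$ for large $k$. The second component and Theorem 4.1(b) then give a convergent subsequence of $\{(x_k,z_k)\}$. Thus $\widetilde f$ satisfies (PS).

Clearly $\widetilde f$ is bounded from below. Hence its weighted sums attain their minima, and $\operatorname{Crit}\widetilde f$ is nonempty and compact. By (5.1), this set is contained in the totally disconnected set $\Sigma(\Phi)$. △

For example, let $f(x)=((x-1)^2,(x+1)^2)$ on $\mathbb R$. Writing $p=(x,z)$ and $e=(1,0)$, we obtain the $C^\infty$ problem

$$\text{minimize }\big(\|p-e\|^2+g(p),\ \|p+e\|^2+g(p)\big). \tag{5.2}$$

Without $g$, the Pareto critical set is the segment $[-e,e]$. With $g$, it is totally disconnected. The gradients of the two objectives differ by the constant vector $4e$, so different weights give different critical points. In finite dimensions, Corollary 2.3 would force a nontrivial continuum.

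Problem (5.2) satisfies the assumptions of the existence result [3, Theorem 4.3]. Hence those assumptions, even with $C^\infty$ data, do not imply the existence of any nontrivial continuum of Pareto critical points.

The next result shows that such problems approximate a standard class to which Corollary 2.3 applies.

**Corollary 5.2 (approximation of problems of Leray–Schauder type).** *Let $f_i(x)=\|x\|^2+h_i(x)$ on $H$, where $h_i\in C^1(H)$. Suppose that each $\nabla h_i$ is sequentially weak-to-norm continuous and that $\|\nabla h_i(x)\|=o(\|x\|)$ as $\|x\|\to\infty$. Then there are $C^1$ mappings $\widetilde f^n$, bounded from below and satisfying* (PS), *such that each $\operatorname{Crit}\widetilde f^n$ is totally disconnected and $\widetilde f^n\to f$ uniformly on bounded sets together with first derivatives.*

**Proof.** Let $\Pi_n$ be the projection onto the span of the first $n$ vectors of an orthonormal basis. If $x_n\to x$ weakly along a subsequence, then also $\Pi_nx_n\to x$ weakly. Hence both $\nabla h_i(x_n)$ and $\Pi_n\nabla h_i(\Pi_nx_n)$ converge to $\nabla h_i(x)$ in norm.

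It follows that $\nabla(h_i\circ\Pi_n)\to\nabla h_i$ uniformly on bounded sets. The functions $h_i\circ\Pi_n$ and $h_i$ agree at the origin, so their values converge in the same sense.

The restriction of $f$ to $\Pi_nH$ is bounded from below and satisfies (PS), by the growth assumption. Moreover,

$$\|x\|^2+h_i(\Pi_nx)=f_i(\Pi_nx)+\|x-\Pi_nx\|^2.$$

Apply Theorem 5.1 to this restriction, with $z\in\ker\Pi_n$ and $\varepsilon=1/n$. △

We conclude with two consequences for scalar variational problems.

**Corollary 5.3 (no degree for Palais–Smale gradients).** *Consider the pairs $(\varphi,\Omega)$ in which $\Omega\subset H$ is open and bounded, and $\varphi\in\mathcal S(H)$ is coercive, satisfies the Palais–Smale condition, and has no critical point on $\partial\Omega$. There is no function $\deg(\varphi,\Omega)$ on these pairs, with values in $\mathbb Z$ or in $\mathbb Z_2$, that has both of the following properties:*

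**(i)** *$\deg(\|\cdot-a\|^2,\Omega)$ equals $1$ if $a\in\Omega$ and $0$ if $a\notin\overline\Omega$.*

**(ii)** *$\deg(\Phi_t,\Omega)$ is constant along every Palais–Smale family $\Phi\in\mathcal S(\mathbb R\times H)$ of coercive functions having no critical points on $\partial\Omega$.*

**Proof.** Take $F$ from Theorem 3.3 and $\Omega:=\{\|z\|<R,\ \langle z,e\rangle<0\}$ with $R$ large. No $F_t$ has a critical point on $\partial\Omega$, whereas (i) gives $\deg(F_0,\Omega)=1$ and $\deg(F_1,\Omega)=0$. △

The theorem of Rabinowitz [21] concerns compact perturbations of the identity. It states that a component bifurcating from an eigenvalue of odd multiplicity is either unbounded or returns to the trivial solutions at another value of the parameter.

**Corollary 5.4 (failure of the global bifurcation alternative).** *There is a Palais–Smale family of coercive $C^\infty$ functions $\Psi_\lambda$ on $\mathbb R\times H$, $\lambda\in\mathbb R$, with the following properties:*

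**(a)** *The origin is critical for each $\Psi_\lambda$, and the Hessian there is $\operatorname{diag}(-\lambda,2I)$.*

**(b)** *In the closure of the set of nontrivial critical points, the component bifurcating from $\lambda=0$ is compact and contains no other trivial solution.*

**Proof.** With $T$ from Corollary 3.4, put

$$\Psi_\lambda(s,z):=\tfrac14s^4-\tfrac\lambda2s^2+T(s^2-2,z).$$

These functions are coercive. If $\lambda$ and $\partial_s\Psi_\lambda$ are bounded, then $s$ is bounded. The Palais–Smale property therefore follows from that of $T$. For $|s|\le1$ the last term equals $\|z\|^2$, which gives (a).

Every nontrivial critical point has $s\ne0$ and belongs to the closed set

$$C:=\big\{(\lambda,s,z)\ \big|\ (s^2-2,z)\in\Sigma(T),\ \ \lambda=s^2+2\,\partial_tT(s^2-2,z)\big\}.$$

The origin is the only trivial solution in $C$. It is a limit of the nontrivial solutions $(s^2,s,0)$.

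The subset of $C$ on which $(s^2-2,z)\in\Sigma^-$ is open and closed in $C$, and it contains the origin. It is compact because $s^2<3$ on it. Hence it contains the bifurcating component, and (b) follows. △

**Remark 5.5 (scope of the results).** The perturbation in (5.2) cannot be small in the $C^2$ norm. If $\sup\|\nabla^2g\|<2$, all weighted sums are strongly convex and the Pareto critical set is an arc.

Our constructions use cutoffs and the orthogonal group of a Hilbert space. We do not know whether continuation can fail for real-analytic Palais–Smale families, or whether it fails in every infinite-dimensional Banach space. Nor do we claim that total disconnectedness is generic among all problems satisfying (PS).

## References

[1] AMANN, H. (1982) A note on degree theory for gradient mappings. *Proc. Amer. Math. Soc.* **85**, 591–595.

[2] BANHOLZER, S., GEBKEN, B., DELLNITZ, M., PEITZ, S. and VOLKWEIN, S. (2019) ROM-based multiobjective optimization of elliptic PDEs via numerical continuation. arXiv:1906.09075.

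[3] BAO, T.Q. and MORDUKHOVICH, B.S. (2007) Variational principles for set-valued mappings with applications to multiobjective optimization. *Control and Cybernetics* **36**, 531–562.

[4] BAO, T.Q. and MORDUKHOVICH, B.S. (2010) Relative Pareto minimizers for multiobjective problems: existence and optimality conditions. *Math. Program.* **122**, 301–347.

[5] BESSAGA, C. (1966) Every infinite-dimensional Hilbert space is diffeomorphic with its unit sphere. *Bull. Acad. Polon. Sci.* **14**, 27–31.

[6] BÖHME, R. (1972) Die Lösung der Verzweigungsgleichungen für nichtlineare Eigenwertprobleme. *Math. Z.* **127**, 105–126.

[7] BROWDER, F.E. (1983) Fixed point theory and nonlinear problems. *Bull. Amer. Math. Soc.* **9**, 1–39.

[8] ČAKLOVIĆ, L., LI, S.J. and WILLEM, M. (1990) A note on Palais–Smale condition and coercivity. *Differential Integral Equations* **3**, 799–800.

[9] CERF, J. (1970) La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie. *Publ. Math. IHÉS* **39**, 5–173.

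[10] CHANG, K.-C. (1993) *Infinite Dimensional Morse Theory and Multiple Solution Problems.* Birkhäuser, Boston.

[11] DEGIOVANNI, M., LUCCHETTI, R. and RIBARSKA, N. (2002) Critical point theory for vector valued functions. *J. Convex Anal.* **9**, 415–428.

[12] HILLERMEIER, C. (2001) *Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach.* Birkhäuser, Basel.

[13] JIAO, L., LEE, J.H. and PHAM, T.-S. (2026) Pareto optimality under nondegeneracy at infinity. arXiv:2610.24983.

[14] KAKUTANI, S. (1943) Topological properties of the unit sphere of a Hilbert space. *Proc. Imp. Acad. Tokyo* **19**, 269–271.

[15] KIM, D.S., MORDUKHOVICH, B.S., PHAM, T.-S. and TUYEN, N.V. (2021) Existence of efficient and properly efficient solutions to problems of constrained vector optimization. *Math. Program.* **190**, 259–283.

[16] LERAY, J. and SCHAUDER, J. (1934) Topologie et équations fonctionnelles. *Ann. Sci. École Norm. Sup.* **51**, 45–78.

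[17] LOVISON, A. (2011) Singular continuation: generating piecewise linear approximations to Pareto sets via global analysis. *SIAM J. Optim.* **21**, 463–490.

[18] LUCCHETTI, R.E., REVALSKI, J.P. and THÉRA, M. (2002) Critical points for vector-valued functions. *Control and Cybernetics* **31**, No. 3.

[19] MANOJ, A., KAVOUSANAKIS, M.E., LIU, S. and KEVREKIDIS, I.G. (2026) Singularities in multi-objective optimization and their crossing during continuation. arXiv:2607.02803.

[20] MAZUR, B. (1959) On embeddings of spheres. *Bull. Amer. Math. Soc.* **65**, 59–65.

[21] RABINOWITZ, P.H. (1971) Some global results for nonlinear eigenvalue problems. *J. Funct. Anal.* **7**, 487–513.

[22] SMALE, S. (1965) An infinite dimensional version of Sard's theorem. *Amer. J. Math.* **87**, 861–866.

[23] SMALE, S. (1973) Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In: *Dynamical Systems* (M.M. Peixoto, ed.), Academic Press, New York, 531–544.

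[24] WHYBURN, G.T. (1958) *Topological Analysis.* Princeton University Press, Princeton.
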